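# A Central Limit Theorem and an Efficiency Bound for Backfitting with Rough Matérn Predictors and a Trend

Claude

*Autonomous unpublished manuscript*

When an additive model contains a trend in time or location, the other predictors are often functions of time or location themselves. Concurvity is then complete, and the classical limit theorems for backfitting do not apply. We derive the joint limit law of the estimated predictor effects when the predictors are one realization of a Matérn field of smoothness $H<1$ on a fixed domain, with positive occupation densities on the range fitted. The smoothers are symmetrized local polynomials for the predictors and a spline for the trend. Under explicit bandwidth conditions, the limit combines the classical one with an independent Gaussian process. This process is a centred, time-changed Brownian motion for a single predictor, and correlation between predictors can make its components dependent. The result determines when marginal standard errors are valid. Suppose further that the trend and errors are Gaussian with known covariances, and that the components are smooth enough for the new term to dominate. Then the estimated curves converge weakly in the uniform norm, and backfitting attains the exact asymptotic pointwise minimax risk.

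*AMS subject classifications:* primary 62G08; secondary 62E20, 62M30.

*Key words and phrases:* additive models; concurvity; geoadditive models; infill asymptotics; limiting distribution; local time.

## 1. INTRODUCTION

Additive models for data collected over time or space usually include a trend. A model from environmental epidemiology might read

$$E(\texttt{deaths}\mid\texttt{time},\texttt{ozone},\texttt{temp})=g(\texttt{time})+m_1(\texttt{ozone})+m_2(\texttt{temp}).$$

The geoadditive models of Kammann and Wand (2003) have the same form, with location in place of time. Since there is only one ozone level at each time, every function of ozone is also a function of time. In the language of Buja, Hastie, and Tibshirani (1989), concurvity is complete.

The distribution theory of backfitting excludes this situation. Opsomer and Ruppert (1997), Mammen, Linton, and Nielsen (1999) and Wand (1999) all require the predictors to have joint densities. Wand found that the component estimates are then asymptotically independent, each with its univariate variance. He noted that this supports the practice of computing standard errors from marginal information alone. That practice was later found to understate uncertainty in air pollution time series (Ramsay, Burnett, and Krewski, 2003). Dominici, McDermott, and Hastie (2004) supplied a correction for the linear terms of the model.

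This paper obtains the limit law of the nonparametric terms under complete concurvity. The predictors are one realization of a Matérn field with common smoothness $H<1$, sampled ever more densely on a fixed domain. We work on the event that their occupation densities are positive over the range fitted, and we use symmetric smoothers. Let $h$ and $b$ be the bandwidths for a predictor and for the trend. Under the bandwidth conditions of Theorem 1, the variance of a component estimate has two parts, of orders

$$\frac1{nh}\qquad\text{and}\qquad\frac1{nb^{2H}}.$$

The first is the classical one. The second comes from a Gaussian process of Brownian type, which marginal standard errors omit. We identify this process and its constant.

Theorem 2 shows that the new term belongs to the problem and not only to the estimator. It concerns the Gaussian geoadditive model with known covariance parameters, and components smooth enough for the second term to dominate. The values of the curves then behave like regular parameters. There is a functional central limit theorem whose limit does not involve the kernel or $h$. There is also an exact asymptotic minimax risk, which backfitting attains.

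The closest earlier work is on spatial confounding, and concerns linear effects. Paciorek (2010) stressed the role of scale. Bolin and Wallin (2024) studied generalized least squares under infill sampling, Datta and Stein (2025) characterized when a slope between Gaussian fields is consistently estimable, and Huang (2026) gave minimax rates for a slope. Limit theorems for smooth backfitting with dependent data, such as those of Lu, Lundervold, Tjøstheim, and Yao (2007) and Vogt (2012), rely on mixing over a growing domain, where complete concurvity does not arise.

The estimators are defined in Section 2. Section 3 gives the central limit theorem and Section 4 the efficiency result. The full assumptions and the proofs are in the Appendix.

## 2. BACKFITTING ESTIMATORS WITH A TREND

Let $t_1,\dots,t_n$ be independent and uniform on $T=[0,1]^D$. Independently, let $X=(X_1,\dots,X_d)^{\mathsf T}$ be a stationary Gaussian field with the Matérn covariance

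$$\operatorname{Cov}\{X(t),X(t')\}=\Gamma\int_{\mathbb R^D}e^{\mathrm i\omega\cdot(t-t')}(\vartheta^2+|\omega|^2)^{-H-D/2}\,d\omega,\tag{1}$$

where $0<H<1$, $\vartheta>0$ and $\Gamma$ is positive definite. The case $H=1/2$ is the exponential covariance. We call $\mathscr X=(X,t_1,\dots,t_n)$ the design and put $X_{ji}=X_j(t_i)$.

As in Mammen, Linton, and Nielsen (1999), the fit is confined to a box. Only the $N$ observations with $t_i$ in $G=\{t\in T:X(t)\in[0,1]^d\}$ are kept. For these the model is

$$Y_i=g(t_i)+\sum_{j=1}^dm_j(X_{ji})+\varepsilon_i,\qquad \operatorname{Var}(\varepsilon_i\mid\mathscr X)=v(t_i).\tag{2}$$

Let $f_j$ and $a_j$ be the densities on $[0,1]$ of the images under $X_j$ of the measures $dt$ and $v(t)\,dt$ on $G$. These occupation densities are random. The usual assumption of positive marginal densities becomes the event

$$\Omega_0=\{f_j>0\text{ on }[0,1]\text{ for all }j\}.$$

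Lemma 1 shows that the densities are continuous and that $P(\Omega_0)>0$. Put $F_j(x)=|G|^{-1}\int_0^xf_j$, and identify the components by $\int m_j\,dF_j=0$.

Vectors are indexed by the kept observations, and functions are identified with their vectors of values. We write $\langle y,z\rangle=n^{-1}\sum_iy_iz_i$ and $\|y\|^2=\langle y,y\rangle$.

Let $K$ be a kernel, $K_h=h^{-1}K(\cdot/h)$, and $h_*$ a bandwidth. Let $P_{j\xi}y$ be the polynomial of degree $p$ fitted to the pairs $(X_{ji},y_i)$ by least squares with weights $K_{h_*}(X_{ji}-\xi)$. The symmetrized local polynomial smoother of Huang and Chen (2008) is

$$(S_jy)_i=\int_{\mathbb R}K_{h_*}(X_{ji}-\xi)\,(P_{j\xi}y)(X_{ji})\,d\xi.$$

It is the smoother that underlies smooth backfitting (Huang and Yu, 2019). It satisfies

$$\langle y,(I-S_j)y\rangle=\int\min_{\deg\pi\le p}\ n^{-1}\sum_iK_{h_*}(X_{ji}-\xi)\{y_i-\pi(X_{ji})\}^2\,d\xi.\tag{3}$$

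Its centred version is $S_j^*=S_j-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}$.

For the trend, fix $\vartheta_0>0$ and $\nu>\max(H,D/2)$. Let $\mathcal H$ be the Sobolev space of order $\nu$ on $\mathbb R^D$, with norm $\|\gamma\|_{\mathcal H}=\|(\vartheta_0^2-\Delta)^{\nu/2}\gamma\|_{L^2}$. The spline, or kriging, smoother with bandwidth $b$ is $S_0y=\gamma_y$, where $\gamma_y$ minimizes

$$\|y-\gamma\|^2+b^{2\nu}\|\gamma\|_{\mathcal H}^2.\tag{4}$$

Put $Q=I-S_0$. All these matrices are symmetric with eigenvalues in $[0,1]$, and $Q$ is invertible.

The backfitting algorithm cycles through the equations

$$\hat g=S_0\Big(Y-\sum_k\hat m_k\Big),\qquad \hat m_j=S_j^*\Big(Y-\hat g-\sum_{k\ne j}\hat m_k\Big),\quad1\le j\le d.\tag{5}$$

The estimate $\hat m_j(x)$ is the ordinary local polynomial fit at $x$, with degree $p$ and bandwidth $h$, to the partial residuals $Y-\hat g-\sum_{k\ne j}\hat m_k$ after subtraction of their average. The usual choice is $h=h_*$. Following Horowitz, Klemelä, and Mammen (2006), we also allow a smaller bandwidth $h_*$ inside the iteration.

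## 3. CENTRAL LIMIT THEOREM

For $\theta\in L^2[0,1]^d$, let $\theta(X)$ be the vector with entries $\theta_j(X_j)$, and define

$$\mathcal I_v(\theta,\tilde\theta)=\int_Gv(t)\,\theta(X(t))^{\mathsf T}\Gamma\,\tilde\theta(X(t))\,dt.$$

Write $\mathcal I$ for the case $v=1$. On $\Omega_0$ this is an inner product equivalent to the usual one. Hence there is a unique $\chi_{jx}\in L^2[0,1]^d$ with

$$\mathcal I(\chi_{jx},\theta)=\int_0^1\theta_j(z)\{F_j(z)-1(z>x)\}\,dz\qquad\text{for all }\theta.\tag{6}$$

When $\theta=\psi'$, the right side equals $\psi_j(x)-\int\psi_j\,dF_j$. Given $X$, let $B=(B_1,\dots,B_d)$ be the centred Gaussian process with

$$\operatorname{Cov}\{B_j(x),B_k(x')\}=\mathcal I_v(\chi_{jx},\chi_{kx'}).$$

Let $K_{(p)}$ be the equivalent kernel of local polynomial regression (Ruppert and Wand, 1994), and let $|\mathbb S^{D-1}|$ be the area of the unit sphere. Put

$$\rho=b^H,\qquad\tau^2=\frac1h+\frac1{\rho^2},\qquad\kappa=\frac{\pi\,|\mathbb S^{D-1}|}{2\nu\sin(\pi H/\nu)}.$$

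Convergence in distribution below means that the conditional law given $\mathscr X$ converges in probability on $\Omega_0$.

**THEOREM 1.** *Assume* (A.1)–(A.5) *of the Appendix. In particular, $g\in\mathcal H$, the $m_j$ have Hölder smoothness $\alpha\in[1,p+1]$, and for some $c,\delta>0$,*

$$cn^{-1/(2\nu)}\le b\le n^{-\delta},\qquad n^{\delta-1}\le h_*\le h\to0,\qquad h_*/\rho\to0.$$

*On $\Omega_0$, with probability tending to one,* (5) *has a unique solution and the algorithm converges to it. If $h/(h+\rho^2)\to\beta\in[0,1]$ and $x_1,\dots,x_d\in(0,1)$, then*

$$\frac{n^{1/2}}\tau\Big[\hat m_j(x_j)-E\{\hat m_j(x_j)\mid\mathscr X\}\Big]_{1\le j\le d}\xrightarrow[D]{}N(0,\Sigma),$$

*where*

$$\Sigma=(1-\beta)\operatorname*{diag}_{1\le j\le d}\left\{\Big(\int K_{(p)}^2\Big)\frac{a_j(x_j)}{f_j(x_j)^2}\right\}+\beta\,\frac{1-H/\nu}{\kappa}\Big[\operatorname{Cov}\{B_j(x_j),B_k(x_k)\}\Big]_{j,k}.\tag{7}$$

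*The conditional covariance matrix of this vector also converges to $\Sigma$, and*

$$E\{\hat m_j(x_j)\mid\mathscr X\}=m_j(x_j)+O_P(h^\alpha+\tau h_*^\alpha)+o_P(\tau b^\nu).\tag{8}$$

*Thus, if $b\asymp n^{-1/(2\nu)}$ and $nh_*^{2\alpha}\to0$, the centring may be replaced by $m_j(x_j)+O_P(h^\alpha)$.*

*Remark 1.* The first matrix in (7) is the one found by Wand (1999). The second has a simple explanation. Removing the trend turns a smooth function $\psi(X_j)$ into roughly $\psi'(X_j)$ times the detrended predictor. The data therefore carry information about $m_j'$, and the error in $m_j$ is an integrated white noise.

When $\Gamma$ is diagonal, and in particular when $d=1$, equation (6) can be solved by division. Then $B_j$ is a Brownian motion run with the clock $\Gamma_{jj}^{-1}\int_0^xa_j/f_j^2$, minus its mean under $F_j$. Up to a constant, the clock is the integral of the classical variance function.

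For constant $v$, the processes $B_1,\dots,B_d$ are independent only if $\Gamma$ is diagonal. Indeed, independence and (6) force all coordinates of $\chi_{jx}$ except the $j$th to vanish. Taking $\theta$ constant in (6) then gives $\Gamma_{jk}(x-\int z\,dF_j)=0$ for all $x$ and $k\ne j$.

*Remark 2.* Marginal standard errors are asymptotically correct if and only if $h=o(b^{2H})$. Take all bandwidths to be of the same order, as in Wand (1999); an example is $D=1$, $\nu=2$ and $h=h_*\asymp b\asymp n^{-1/5}$. For the fluctuation about the conditional mean there are three cases.

- If $H<1/2$, the classical limit holds despite complete concurvity.
- If $H=1/2$, the classical rate holds, but marginal standard errors are too small by a fixed factor.
- If $H>1/2$, the rate is slower, and the coverage of marginal confidence intervals tends to zero.

*Remark 3.* For $v=\sigma^2$ there is a cheap correction that needs neither $H$ nor $\Gamma$. Put $A_l=[\langle X_j,Q^lX_k\rangle]_{j,k}$ and $V=A_1^{-1}A_2A_1^{-1}$. This takes one pass of the trend smoother over each predictor. Add to the marginal variance the quantity

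$$\frac{\sigma^2V_{jj}}n\,|G|\int_0^1\frac{\{F_j(z)-1(z>x)\}^2}{f_j(z)}\,dz.\tag{9}$$

By Lemma 3(b), $\rho^2|G|V\to(1-H/\nu)\kappa^{-1}\Gamma^{-1}$. So the corrected variance is asymptotically exact for diagonal $\Gamma$. Otherwise it is asymptotically conservative, because $\mathcal I(\theta,\theta)\ge\int\theta_j^2f_j/(\Gamma^{-1})_{jj}$.

Allowing only for an estimated slope would add $n^{-1}\sigma^2V_{jj}(x-\int z\,dF_j)^2$. By the Cauchy–Schwarz inequality this is strictly smaller than (9).

*Remark 4.* The trend may depend on the path of $X$ in any way. The conclusions are statements in probability, so they persist on $\Omega_0$ for any law of $X$ on $T$ that is absolutely continuous with respect to the Gaussian one. This covers smooth seasonal means. For $D=1$ and $H=1/2$ it also covers diffusions with a constant nonsingular diffusion matrix, bounded drift and an initial density. The proof uses the symmetry of the $S_j$, and nothing is claimed for unsymmetrized smoothers.

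## 4. EFFICIENCY IN GEOADDITIVE MODELS

In geoadditive modelling the trend is a Gaussian random effect. Suppose that

$$g=g_0+\sigma_gZ,\qquad\varepsilon_i\text{ independent }N(0,\sigma^2),\qquad b^{2\nu}=\frac{\sigma^2}{n\sigma_g^2}.\tag{10}$$

Here $g_0\in\mathcal H$ is fixed. The field $Z$ is centred Gaussian, independent of the design and the errors, and its covariance is the reproducing kernel of $\mathcal H$. Thus $Z$ is Matérn with smoothness $\nu-D/2$, and $S_0$ is kriging with the true covariance parameters. Conditional laws given $\mathscr X$ now average over $Z$ as well as the errors.

**THEOREM 2.** *Assume* (10) *and* (A.1)–(A.5), *with $g_0$ in place of $g$. Then Theorem 1 holds with the factor $1-H/\nu$ in* (7) *replaced by $1$.*

*Suppose also that*

$$nh_*^{2\alpha}\to0,\qquad\rho^2(\log n)/h\to0,\qquad n\rho^2h^{2\alpha}\to0,\tag{11}$$

*which can be arranged whenever $\nu<(2\alpha+1)H$. Then the following hold on $\Omega_0$.*

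(a) *In $C[0,1]^d$,*

$$n^{1/2}\rho\,(\hat m_1-m_1,\dots,\hat m_d-m_d)\xrightarrow[D]{}\kappa^{-1/2}B.$$

(b) *Let $\mu(m)$ be a linear combination of finitely many values $m_j(x)$ with $0<x<1$. Let $\mathcal M$ consist of the centred $(m_1,\dots,m_d)$ whose Hölder norms of order $\alpha$ are at most a given positive constant. Then*

$$n\rho^2\inf_{\tilde\mu}\sup_{m\in\mathcal M}E\big[\{\tilde\mu-\mu(m)\}^2\mid\mathscr X\big]\xrightarrow[P]{}\kappa^{-1}\operatorname{Var}\{\mu(B)\mid X\}.$$

*The infimum is over all estimators based on the design and the kept responses, even those that know $g_0$. The backfitting estimator $\mu(\hat m)$ attains the limit.*

*Remark 5.* For one predictor, the minimax mean squared error at $x$ is asymptotic to

$$\frac{\sigma^2}{\kappa\Gamma}\Big(\frac{\sigma_g^2}{\sigma^2}\Big)^{H/\nu}n^{-(1-H/\nu)}\int_0^1\frac{\{F_1(z)-1(z>x)\}^2}{f_1(z)}\,dz.$$

This depends neither on $\alpha$ nor on the radius of the Hölder ball. By part (a), the quantiles of $\sup_x|B_j(x)|$ give simultaneous confidence bands whose width has the same order as that of the pointwise intervals.

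*Remark 6.* The condition $H<\nu$ says that the predictors are less than $D/2$ degrees smoother than the trend. This is the boundary that Datta and Stein (2025) found for consistent estimation of a linear slope.

## APPENDIX

*Assumptions.*

(A.1) The design is as in Section 2, and $X$ has continuous paths.

(A.2) Given $\mathscr X$, the errors are independent, with mean zero and uniformly bounded moments of some order greater than two. The function $v$ is continuous and positive.

(A.3) We have $\nu>\max(H,D/2)$ and $g\in\mathcal H$. Each $m_j$ is centred and Hölder of order $\alpha$, where $1\le\alpha\le p+1$ and $p\ge1$. The functions $g$, $m_j$ and $v$ may depend on $X$, but not on $n$.

(A.4) The kernel $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere.

(A.5) The bandwidths satisfy the conditions displayed at the start of Theorem 1. In particular, $n\rho^2\to\infty$ and $nb^D$ grows at least as a power of $n$.

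*Conventions.* It suffices to work on the part of $\Omega_0$ where the $f_j$ lie between two fixed positive constants. The constants $c$, $C$ and those implied by $\lesssim$ may depend on these. Inequalities involving the design are meant to hold with probability tending to one. Expectations of explicit upper bounds are taken without conditioning on $\Omega_0$.

A statement in probability that holds for each member of a countable family also holds for a member chosen as a function of $X$. Test functions below are chosen from countable dense families in this way. The norm of $L^2[0,1]$ is $|\cdot|_2$.

*The smoothers.* Bernstein's inequality, applied given $X$, yields two counting facts.

- Every interval $J\subset[0,1]$ with $|J|\ge h_*/\log n$ contains between $cn|J|$ and $Cn|J|$ of the kept $X_{ji}$.
- Every cube of side $a$ contains at most $C(na^D+\log n)$ of the $n$ locations. It contains at least $cna^D$ if it lies in $T$ and $a\ge b/\log^2n$.

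Local polynomial Gram matrices on such sets are therefore well conditioned. The fit at $x$ with bandwidth $h$ is $\langle s_{jx},y\rangle$, where $\langle s_{jx},\mathbf 1\rangle=1$ and the $i$th entry of $s_{jx}$ is at most $Ch^{-1}1(|X_{ji}-x|\le h)$ in modulus. From (3),

$$\langle\phi(X_j),(I-S_j)\phi(X_j)\rangle\lesssim h_*^2|\phi'|_2^2,\qquad\langle m_j,(I-S_j)m_j\rangle\lesssim h_*^{2\alpha}.\tag{12}$$

Put $K^{[l]}(z)=z^lK(z)$. If $y_i=0$ whenever $X_{ji}\notin[2h_*,1-2h_*]$, then

$$\|S_jy\|^2\le\langle y,S_jy\rangle\lesssim\sum_{l=0}^p\int\Big\{n^{-1}\sum_iy_iK^{[l]}_{h_*}(X_{ji}-\xi)\Big\}^2d\xi.\tag{13}$$

Write $|y|_Q^2=\langle y,Qy\rangle$. This is the minimum of (4), and the normal equations give

$$Qy=y-\gamma_y,\qquad\langle Qy,\gamma\rangle=b^{2\nu}(\gamma_y,\gamma)_{\mathcal H},\qquad|y|_Q^2=\|Qy\|^2+b^{2\nu}\|\gamma_y\|_{\mathcal H}^2.\tag{14}$$

In particular $|g|_Q\le b^\nu\|g\|_{\mathcal H}$ and $|\mathbf 1|_Q\lesssim b^\nu=o(\rho)$.

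For $a\ge b/\log n$, partition $T$ into equal cubes of side between $a/2$ and $a$. Let $\Pi_a$ be the projection onto vectors that are polynomials of degree $\lceil\nu\rceil$ in $t_i$ on each cube. On one cube, $\gamma\in\mathcal H$ is uniformly within $Ca^{\nu-D/2}$ times its local Sobolev seminorm of such a polynomial. This follows from Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980). Hence

$$\|(I-\Pi_a)\gamma\|\lesssim a^\nu\|\gamma\|_{\mathcal H},\qquad\|(I-\Pi_b)y\|\lesssim|y|_Q.\tag{15}$$

*The field.* We use the finite range decomposition of Bauerschmidt (2013). Let $W$ be the square of the Fourier transform of a smooth even density on $[-\frac12,\frac12]$. With $\lambda=(\vartheta^2+|\omega|^2)^{1/2}$,

$$\lambda^{-2H-D}=c_0\int_0^\infty y^{2H+D-1}W(y\lambda)\,dy.$$

Splitting the integral at $y=r\le1$ represents $X$ as a sum $X^r+X^\circ$ of independent Gaussian fields, with $X^r$ centred.

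By the Paley–Wiener theorem, the covariance of $X^r$ vanishes at distances of $r$ or more. Its spectral density has exact order $\min(r,1/\lambda)^{2H+D}$, so its variance has order $r^{2H}$. The spectral density of $X^\circ$ is at most $C\lambda^{-2H-D}(1+r\lambda)^{-2}$, so $X^\circ(t)-X^\circ(t')$ has standard deviation at most $Cr^{H-1}|t-t'|$. Also

$$\operatorname{Var}\{X_j^r(t)\mid X_j^r(t'),\ |t'-t|\ge a\}\ge c\min(a,r)^{2H}.\tag{16}$$

To see this, take a smooth bump of radius $\min(a,r)$ that equals one at $t$. The Fourier transform of the bump pairs with $e^{\mathrm i\omega\cdot t}-\sum_lc_le^{\mathrm i\omega\cdot t_l'}$ to give a fixed nonzero constant, whatever the $c_l$. The Cauchy–Schwarz inequality, weighted by the spectral density, gives (16).

**LEMMA 1.** *The $f_j$ and $a_j$ exist and are continuous almost surely, and $P(\Omega_0)>0$.*

*Proof.* Given the other coordinates, $X_j$ is a fixed function plus a scalar Matérn field $Z'$. Let $L$ be its occupation density with respect to a fixed weight function with values in $[0,1]$. For even $k$, Fourier inversion gives

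$$E\{L(x)-L(x')\}^k\lesssim|x-x'|^{k\epsilon}\int_{T^k}\int_{\mathbb R^k}\prod_l|\lambda_l|^\epsilon\exp\Big\{-\tfrac12\operatorname{Var}\sum_l\lambda_lZ'(t_l')\Big\}\,d\lambda\,dt'.$$

Under the local nondeterminism (16), with $H<D$, the integral is finite for all small $\epsilon\ge0$, in a range not depending on $k$. This is the standard estimate for existence and continuity of Gaussian local times (Berman, 1973; Pitt, 1978; Geman and Horowitz, 1980).

The bound involves neither the weight nor the fixed function. By Kolmogorov's criterion $f_j$ is continuous, and its laws remain tight in $C[0,1]$ when arbitrary continuous drifts are added to $X$. The same argument applies on each dyadic subcube of $T$. Approximating $v$ uniformly by step functions shows that $a_j$ is continuous.

Now add the drift $R(\sin kz,\sin k^2z,\dots,\sin k^dz)$, where $z$ is the first coordinate of $t$. As $k\to\infty$, the occupation measure converges weakly to that of $X$ convolved with a product of arcsine laws on $[-R,R]$. If $\sup_T|X|<R-1$, the limit has a density of at least $(\pi R)^{-d}$ on $[0,1]^d$. By tightness, the drifted field lies in $\Omega_0$ with positive probability when $R$ and then $k$ are large. By the Cameron–Martin theorem its law on $T$ is equivalent to that of $X$. ∎

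For vectors $\phi=(\phi_1,\dots,\phi_d)$, write $\Phi=\sum_j\phi_j$ and

$$\mathcal E(\phi)=|\Phi|_Q^2+\sum_j\langle\phi_j,(I-S_j)\phi_j\rangle.$$

The next inequality takes the place of the usual assumption of no concurvity.

**LEMMA 2.** *With probability tending to one, for every $\phi$ there are Lipschitz functions $\bar\phi_j$ on $[0,1]$ such that*

$$\sum_j\big\{\rho^2|\bar\phi_j'|_2^2+\|\phi_j-\bar\phi_j(X_j)\|^2\big\}\lesssim\mathcal E(\phi).$$

*Proof. Step 1: reduction to piecewise polynomials.* Divide $[0,1]$ into $\lceil1/\rho\rceil$ equal intervals, and let $\mathcal J$ be the set of unions of two neighbours. Subdivide the intervals into equal cells of length between $h_*/4$ and $h_*/2$. Let $\mathcal V$ be the space of functions that are polynomials of degree $p$ on each cell. For $\phi\in\mathcal V^d$, let $\phi_{j,J}$ be the average of $\phi_j$ over $J$, and put

$$\mathcal D(\phi)=\sum_j\sum_{J\in\mathcal J}\int_J(\phi_j-\phi_{j,J})^2.$$

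Let $\bar\phi_j$ interpolate the values $\phi_{j,J}$ linearly between the midpoints of the $J$, and be constant beyond them. Since neighbouring $J$ overlap,

$$\rho^2|\bar\phi_j'|_2^2+|\phi_j-\bar\phi_j|_2^2\lesssim\mathcal D(\phi).$$

Moreover $\bar\phi_j\in\mathcal V$, and $\|\cdot\|\lesssim|\cdot|_2$ on $\mathcal V$. By (3), any vector $y$ is within squared distance $C\langle y,(I-S_j)y\rangle$ of a member of $\mathcal V$ evaluated at $X_j$. So it suffices to prove

$$\mathcal D(\phi)\lesssim|\Phi|_Q^2\qquad\text{for all }\phi\in\mathcal V^d.\tag{17}$$

*Step 2: a local lower bound.* Call the cubes defining $\Pi_b$ blocks. Let $M-1$ be the dimension of the polynomials of degree $\lceil\nu\rceil$ on $\mathbb R^D$. In each block fix $M$ subcubes of side $cb$, at mutual distances at least $cb$. Form $\lfloor cnb^D\rfloor$ disjoint $M$-tuples of locations in the block, each with one location from every subcube.

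For a tuple $(t_1',\dots,t_M')$ choose a unit vector $(q_l)$ with $\sum_lq_l\pi(t_l')=0$ for all such polynomials $\pi$. With $\mathbf J=J_1\times\dots\times J_d$ ranging over $\mathcal J^d$, define

$$\mathcal F(\phi)=n^{-1}\sum_{\text{tuples}}\sum_{\mathbf J}1\{X(t_l')\in\mathbf J\text{ for all }l\}\Big\{\sum_lq_l\sum_j\phi_j(X_j(t_l'))\Big\}^2.$$

Only kept observations contribute. By (15), $\mathcal F(\phi)\lesssim\|(I-\Pi_b)\Phi\|^2\lesssim|\Phi|_Q^2$.

*Step 3: its conditional mean.* Take $r=b^{1/2}$. Let $P^\circ$ and $E^\circ$ denote conditioning on $X^\circ$ and the locations. With probability tending to one, $X^\circ$ differs by at most $\rho$ between any two locations in a block.

Fix $A>0$, a tuple, and any location $t$ in the same block. We claim that on $\mathbf J^M$ the conditional density of $(X(t_l'))_l$ is at least

$$c\rho^{-dM}\big[P^\circ\{X(t)\in\mathbf J\}-n^{-A}\big].\tag{18}$$

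If $\mathbf J$ is farther than $r^H\log n$ from $X^\circ(t)$, the bracket is negative for large $n$. Otherwise the densities of $X(t)$ and $X(t_1')$ at any two points of $\mathbf J$ are comparable, because $\rho r^{-H}\log n\to0$.

Now condition on the value of $X(t_1')$ in $\mathbf J$. The differences $X(t_l')-X(t_1')$, $l\ge2$, have regression coefficients $O(\rho^2r^{-2H})$ on it, so their conditional means are $O(\rho)$. Their conditional covariance matrix is $O(\rho^2)$, and by (16) its inverse is $O(\rho^{-2})$. This proves (18).

Since $\sum q_l=0$ and $\sum q_l^2=1$, the square in $\mathcal F$ has average $\sum_j|J_j|^{-1}\int_{J_j}(\phi_j-\phi_{j,J_j})^2$ over $\mathbf J^M$. Let $nw_j(J)$ be the number of kept $X_{ji}$ in $J$. The number of tuples in a block is comparable to the number of locations in it. Summing (18), with $A$ large, therefore gives

$$E^\circ\mathcal F(\phi)\ge c\sum_j\sum_{J\in\mathcal J}\{\rho^{-1}E^\circ w_j(J)-o(1)\}\int_J(\phi_j-\phi_{j,J})^2.\tag{19}$$

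*Step 4: concentration.* Group the blocks into boxes $U$ with sides between $r$ and $3r$. Colour the boxes with $2^D$ colours so that boxes of one colour are at least $r$ apart. Under $P^\circ$ their contributions are then independent.

Fix $U$, $j$ and a cell, and count the $t_i\in U$ with $X_j(t_i)$ in that cell. Expand the $k$th power of the count and condition successively, using (16). The $k$th moment is at most

$$C_k\Big\{\max_{t\in U}\sum_{t_i\in U}\min(1,h_*|t_i-t|^{-H})\Big\}^k\le C_k'(nh_*r^{D-H}+\log^2n)^k.$$

The last step sums over dyadic annuli about $t$. Let $nh_*L_U$ be the largest count over all $j$ and all cells. Since $k$ is arbitrary, there is $\delta'>0$ such that $P^\circ(L_U>n^{-2\delta'})\le n^{-A}$ for every fixed $A$ and large $n$.

The contribution of $U$ to $\mathcal F$ is at most $CL_U\mathcal D$. To see this, subtract $\phi_{j,J_j}$ from $\phi_j$ inside the square, and bound the squared supremum of a polynomial on a cell by a multiple of its mean square. The contribution of $U$ to $w_j(J)$ is at most $CL_U\rho$.

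Delete the contributions of boxes with $L_U>n^{-2\delta'}$. With probability tending to one nothing is deleted. Since always $L_U\le n$, the effect on conditional means is negligible.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $k\times k$ matrices have norms at most $\epsilon$ and means summing to $I$, then their sum exceeds $I/2$ except with probability $ke^{-1/(8\epsilon)}$. Adding deterministic summands with total $\epsilon I$ and renormalizing, we find that such matrices $Z_U$ with norms at most $\epsilon^2$ and arbitrary means satisfy

$$\sum Z_U\succeq\tfrac12\sum EZ_U-\epsilon I,$$

with the same exceptional probability. In the scalar case also $\sum Z_U\le2\sum EZ_U+\epsilon$, except with probability $e^{-1/(3\epsilon)}$.

Apply these bounds to each colour with $\epsilon=Cn^{-\delta'}$. The matrices act on $\mathcal V^d$ modulo constants, with the inner product defined by $\mathcal D$, so $k\lesssim n$. Uniformly in $j$ and $J$, we obtain

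$$\mathcal F\ge\tfrac12E^\circ\mathcal F-o(1)\mathcal D,\qquad w_j(J)\le2E^\circ w_j(J)+o(\rho).$$

But $w_j(J)\ge c\rho$. Hence (19) gives $\mathcal F\ge c\mathcal D$, which proves (17). ∎

Call a sequence $\phi$ *admissible* if $|\Phi|_Q=O_P(\tau)$ and $\phi_k=\bar\phi_k(X_k)+S_ky_k+r_k$ for each $k$, where

$$|\bar\phi_k|_2+|\bar\phi_k'|_2=O_P(\tau/\rho),\qquad\|y_k\|=O_P(\tau),\qquad\|r_k\|=o_P(\tau).$$

**LEMMA 3.** *Let $\phi$ be admissible. Let $\psi$ and $\tilde\psi$ be $d$-tuples of smooth compactly supported functions on $\mathbb R$, with $\Psi=\sum_k\psi_k(X_k)$ and $\tilde\Psi$ defined likewise. Then $|\Psi|_Q=O_P(\rho)$, and:*

(a) $\langle\Phi,Q\Psi\rangle=\kappa\rho^2\,\mathcal I(\bar\phi',\psi')+o_P(\rho\tau)$;

(b) $\rho^{-2}\langle\Psi,Q\tilde\Psi\rangle\to_P\kappa\,\mathcal I(\psi',\tilde\psi')$ *and* $\rho^{-2}\langle Q\Psi,vQ\tilde\Psi\rangle\to_P(1-H/\nu)\kappa\,\mathcal I_v(\psi',\tilde\psi')$;

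(c) $\langle g,Q\Psi\rangle=o_P(\rho b^\nu)$;

(d) *the entries of $Q\Psi$ that exceed $\rho\log n$ in modulus form a vector of norm $o_P(\rho)$.*

*Proof.* We approximate $Q\Psi$ by an oscillating test function, in the manner of homogenization theory (Tartar, 2009).

*Step 1: the test function.* Put $q(\omega)=|\omega|^{2\nu}/(1+|\omega|^{2\nu})$. Beta integrals give

$$\int q\,|\omega|^{-D-2H}d\omega=\kappa,\qquad\int q^2|\omega|^{-D-2H}d\omega=(1-H/\nu)\kappa.\tag{20}$$

Let $\ell$ be smooth, radial and nonincreasing, equal to one for $|\omega|\le1$ and zero for $|\omega|\ge2$. For $R>1$ set

$$k_0(\omega)=\ell(R\omega),\qquad k_1(\omega)=q(\omega)\{\ell(\omega/R)-\ell(R\omega)\},\qquad k_2(\omega)=|\omega|^{-2\nu}k_1(\omega).$$

These add up to $\ell(\omega/R)$. Let $M_l$ be the convolution operator with multiplier $k_l(b\omega)$.

The open set $G^\circ=\{t\in(0,1)^D:X(t)\in(0,1)^d\}$ has full measure in $G$. Take a smooth $\mathbb R^d$-valued $\theta(t)$, compactly supported in $G^\circ$, that is close to $\psi'(X(t))$ in $L^4(G)$. Fix a smooth compactly supported $\theta_0$ equal to one on $T$. Define

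$$\eta=\theta^{\mathsf T}M_1X,\qquad\gamma=\theta_0M_0\Psi+\theta^{\mathsf T}M_2X.$$

Taylor's formula gives, on $T$,

$$\Psi-\gamma-\eta=\psi'(X)^{\mathsf T}(I-M_0-M_1-M_2)X+\{\psi'(X)-\theta\}^{\mathsf T}(M_1+M_2)X,$$

up to a remainder with root mean square $O(R^{2H}\rho^2)$. Therefore

$$\rho^{-1}\|\Psi-\gamma-\eta\|\le O_P(R^{-H})+O_P(R^H)\|\psi'(X)-\theta\|_{L^4(G)}+o_P(1).\tag{21}$$

For a linear map $\mathcal A$ into a Hilbert space and a stationary field $Z'$, the quantity $E\|\mathcal AZ'\|^2$ is the integral of $\|\mathcal Ae^{\mathrm i\omega\cdot t}\|^2$ against the spectral measure of $Z'$. The increments of $\Psi$ have mean square $O(|t-t'|^{2H})$, so its spectral mass outside radius $\lambda$ is $O(\lambda^{-2H})$. Since $\nu>H$,

$$b^\nu\|\theta_0M_0\Psi\|_{\mathcal H}=O_P(R^{H-\nu}\rho).$$

Using $\theta_0M_0\Psi$ as a trial function in (4) already shows that $|\Psi|_Q=O_P(\rho)$.

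Next, $\{|\omega|^{-2\nu}(\vartheta_0^2-\Delta)^\nu-1\}(\theta e^{\mathrm i\omega\cdot t})$ has norm $o(|\omega|^{-\nu})$ in the dual of $\mathcal H$ as $|\omega|\to\infty$. This holds because the Fourier transform of $\theta$ decays rapidly. Integrating over the frequencies $|\omega|\asymp1/b$ gives

$$\sup_{\|\gamma'\|_{\mathcal H}\le1}\Big|b^{2\nu}(\gamma,\gamma')_{\mathcal H}-\int\eta\gamma'\Big|=\{O_P(R^{H-\nu})+o_P(1)\}\rho b^\nu.\tag{22}$$

*Step 2: correction for sampling.* Let $\mathbb G$ be the empirical measure of all $n$ locations minus Lebesgue measure on $T$. Let $J_a$ be a smooth symmetric mollifier whose fixed radius $a$ is less than the distance from the support of $\theta$ to the complement of $G^\circ$. Put $\zeta=J_a*(\eta\,\mathbb G)$. Taking variances of derivatives and using Sobolev embedding, we see that $\zeta$ and its gradient are uniformly $O_P(\rho n^{-1/2})$. For $\gamma'\in\mathcal H$,

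$$\langle\eta-\zeta,\gamma'\rangle-\int\eta\gamma'=\int\eta\,(\gamma'-J_a*\gamma')\,d\mathbb G-\int\zeta\gamma'\,d\mathbb G.\tag{23}$$

Regard the first term on the right as a functional on $\mathcal H$. Given $X$, its squared norm has expectation at most $\epsilon_a^2n^{-1}\int\eta^2$. Here $\epsilon_a$ is the dual norm of $\delta_0-J_a$, which tends to zero with $a$ because $\nu>D/2$. The second term is $o_P(\rho n^{-1/2})$ uniformly on the unit ball of $\mathcal H$, since that ball is bounded and equicontinuous. Recall that $n^{-1/2}\lesssim b^\nu$.

By (14), for any $y$,

$$\langle y,Q\Psi-\eta+\zeta\rangle=\langle Qy,\Psi-\gamma-\eta+\zeta\rangle+b^{2\nu}(\gamma_y,\gamma)_{\mathcal H}-\langle\gamma_y,\eta-\zeta\rangle.$$

Given $\epsilon>0$, choose $R$ large, then $\theta$, then $a$. By (21)–(23), outside an event of probability at most $\epsilon$ for large $n$,

$$|\langle y,Q\Psi-\eta+\zeta\rangle|\le\epsilon\rho|y|_Q\quad\text{for all }y.\tag{24}$$

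In particular $\|Q\Psi-\eta\|\le\epsilon\rho+o_P(\rho)$.

*Step 3: Gaussian calculations.* Treat $\theta$ as deterministic. The multiplier $k_1$ is smooth and supported in an annulus. Hence, for every $A$, the covariances of $\eta(t)$ with $\eta(t')$ and with $X_k(t')$ are $O\{\rho^2(1+|t-t'|/b)^{-A}\}$, and $\operatorname{Var}\int\eta=O(b^A)$. With $\kappa_{l,R}=\int k_1^l|\omega|^{-D-2H}d\omega$,

$$c_k(t):=\operatorname{Cov}\{\eta(t),X_k(t)\}=\rho^2\{\kappa_{1,R}+o(1)\}(\Gamma\theta(t))_k.$$

Let $\tilde\eta$ be built from $\tilde\theta$ in the same way. Chebyshev's inequality and uniform approximation of $v$ give

$$\rho^{-2}\langle\eta,v\tilde\eta\rangle\to_P\kappa_{2,R}\int v\,\theta^{\mathsf T}\Gamma\tilde\theta.\tag{25}$$

Let $\varsigma^2=\operatorname{Var}\{X_k(t)-X_k(t')\}\asymp|t-t'|^{2H}$, and put

$$\Xi(\lambda)=\int e^{\mathrm i\lambda X_k(t)}\{\eta(t)-\mathrm i\lambda c_k(t)\}\,dt.$$

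Gaussian integration by parts gives

$$E|\Xi(\lambda)|^2=\iint e^{-\lambda^2\varsigma^2/2}\big[\operatorname{Cov}\{\eta(t),\eta(t')\}+\lambda^2\operatorname{Cov}\{\eta(t),X_k(t')\}\operatorname{Cov}\{\eta(t'),X_k(t)\}\big]dt\,dt'.$$

For sums over $\lambda\in\pi\mathbb Z$,

$$\sum\frac{1-e^{-\lambda^2\varsigma^2/2}}{1+\lambda^2}\lesssim\varsigma,\qquad\sum e^{-\lambda^2\varsigma^2/2}\lesssim\frac1\varsigma.$$

It follows that

$$\sum_{\lambda\in\pi\mathbb Z}\frac{E|\Xi(\lambda)|^2}{1+\lambda^2}\lesssim\operatorname{Var}\int\eta+\rho^3b^D=o(\rho^4).$$

Also $E|\int e^{\mathrm i\lambda X_k}\eta\,d\mathbb G|^2\lesssim\rho^2/n=o(\rho^4)$, uniformly in $\lambda$. Expand a function $\varphi$ on $[0,1]$ in a cosine series and use the Cauchy–Schwarz inequality. Uniformly over $|\varphi|_2+|\varphi'|_2\le1$, this gives

$$\langle\varphi(X_k),\eta\rangle=\rho^2\kappa_{1,R}\int\varphi'(X_k)(\Gamma\theta)_k\,dt+o_P(\rho^2).\tag{26}$$

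The same Gaussian calculation without $c_k$ gives

$$\rho^{-2}E\Big|\int e^{\mathrm i\lambda X_k}\eta\,dt\Big|^2\lesssim\iint(1+\lambda^2\varsigma^2)e^{-\lambda^2\varsigma^2/2}dt\,dt'\lesssim(1+|\lambda|)^{-D/H}.$$

The bound is integrable in $\lambda$. For fixed $\lambda$ the left side tends to zero, by the formula for $E|\Xi(\lambda)|^2$. Apply Plancherel's identity in (13), and note that the sampling error contributes $O_P\{\rho^2/(nh_*)\}$. Dominated convergence yields

$$\|S_k\eta\|=o_P(\rho).\tag{27}$$

*Step 4: conclusion.* For admissible $\phi$, (26) and (27) give

$$\langle\Phi,\eta\rangle=\rho^2\kappa_{1,R}\int\bar\phi'(X)^{\mathsf T}\Gamma\theta\,dt+o_P(\rho\tau).$$

Moreover $\langle\Phi,\zeta\rangle=O_P(\tau n^{-1/2})=o_P(\rho\tau)$. Part (a) follows from (20) and (24), since $R$ can be arbitrarily large and $\theta$ arbitrarily close to $\psi'(X)$.

The first limit in (b) is (a) with $\phi=(\tau/\rho)\tilde\psi$. The second follows from (20), (24) and (25). Part (d) follows from (24) and $\max_i|\eta(t_i)|=O_P(\rho\sqrt{\log n})$.

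Finally, $\eta$ has norm $O_P(\rho b^\nu)$ in the Sobolev space of order $-\nu$, and $O_P(\rho b^{2\nu})$ in that of order $-2\nu$. Approximating $g$ in $\mathcal H$ by smoother functions gives $\int\eta g=o_P(\rho b^\nu)$. Then (23) and (24) give (c). ∎

**LEMMA 4.** *Fix $j$ and $x\in(0,1)$. Put $s=s_{jx}$ and $s^*=s-(n/N)\mathbf 1$. For admissible $\phi$,*

$$\langle s^*,\phi_j\rangle-\langle s^*,Q\Phi\rangle=\mathcal I(\chi_{jx},\bar\phi')+o_P(\tau^2).\tag{28}$$

*Also $\|Qs^*-s\|=o_P(\tau)$ and $\langle s^*,Qg\rangle=o_P(\tau b^\nu)$. For $\Psi$ as in Lemma 3, $\langle s^*,Q\Psi\rangle=o_P(\rho\tau)$.*

*Proof.* Let $s^\circ$ agree with $s$ where $X(t_i)\in[\rho\log n,1-\rho\log n]^d$, and vanish elsewhere. Since $X(t)$ has a bounded density, $\|s-s^\circ\|^2=O_P(h^{-1}\rho\log n)$.

Put $a=b/\log n$. With probability tending to one, $X$ oscillates by less than $\rho\log n$ on every cube of side $b$. The cubes of $\Pi_a$ that meet the support of $s^\circ$ then lie in $G$, and on them $\Pi_a$ has entries $O\{1/(na^D)\}$.

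The sum $X(t)+X(t')$ has a uniformly bounded density and is independent of $X(t)-X(t')$. So, with $\varsigma=|t-t'|^H$,

$$P\{|X_j(t)-x|\le h,\ |X_j(t')-x|\le h\}\lesssim h\min(1,h/\varsigma).$$

For $k\ne j$, adding the requirement $|X_k(t)-X_k(t')|\le2h_*$ multiplies this bound by $Ch_*/\varsigma$. Take expectations in the resulting double sums, using (13) for $S_k$. This gives

$$\|\Pi_as^\circ\|^2=O_P\Big(a^{-H}+\frac1{na^Dh}\Big),\qquad\|S_ks^\circ\|^2=O_P\Big(\frac1h\iint\frac{\min(1,h/\varsigma)}{\varsigma}\,dt\,dt'+\frac1{nh_*h}\Big).$$

Both are $o_P(\tau^2)$, the second by dominated convergence. Thus $s^\flat=(I-\Pi_a)s^\circ$ satisfies

$$\|s^*-s^\flat\|=o_P(\tau),\qquad\|S_ks^\flat\|=o_P(\tau)\quad(k\ne j).\tag{29}$$

By (14) and (15), uniformly in $y$,

$$\langle y,Qs^*-s^\flat\rangle=\langle Qy,s^*-s^\flat\rangle-\langle(I-\Pi_a)\gamma_y,s^\circ\rangle=o_P(\tau)|y|_Q.\tag{30}$$

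The inequality $|\varphi(z)-\varphi(z')|\le|z-z'|^{1/2}|\varphi'|_2$ and the uniform convergence of empirical distribution functions give

$$|\langle s^\flat,\varphi(X_k)\rangle|\lesssim(\rho\log n)^{1/2}|\varphi'|_2,\qquad\langle s^*,\varphi(X_j)\rangle=\varphi(x)-\int\varphi\,dF_j+o_P(1)|\varphi'|_2,$$

uniformly in $\varphi$. By these estimates, (6) and (30), the left side of (28) equals

$$\mathcal I(\chi_{jx},\bar\phi')+\langle s^*-s^\flat,S_jy_j\rangle-\sum_{k\ne j}\langle S_ks^\flat,y_k\rangle+o_P(\tau^2).$$

Now (29) proves (28). The other claims follow from (29) and (30), because $\langle s^\flat,g\rangle=O_P(\tau a^\nu)$, $\langle s^\flat,\Psi\rangle=o_P(1)$ and $\rho\tau\ge1$. ∎

*Proof of Theorem 1. Step 1: existence.* For given vectors $u_1,\dots,u_d$, consider the system

$$\phi_k=S_k^*z_k,\qquad z_k=\phi_k+u_k-Q\Phi,\qquad1\le k\le d.\tag{31}$$

Eliminating $\hat g$ shows that (5) is the case $u_k=QY$. Any solution is centred and satisfies $u_k-Q\Phi=(I-S_k^*)z_k$. If $\tilde\phi$ solves the system for $\tilde u$, then

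$$\sum_k\langle u_k,\tilde\phi_k\rangle=\langle\Phi,Q\tilde\Phi\rangle+\sum_k\langle z_k,S_k^*(I-S_k^*)\tilde z_k\rangle=\sum_k\langle\tilde u_k,\phi_k\rangle.\tag{32}$$

Since $0\preceq S_k^*\preceq I$, the case $\tilde\phi=\phi$ gives

$$\mathcal E(\phi)\le\sum_k\langle u_k,\phi_k\rangle.\tag{33}$$

If $u=0$, Lemma 2 shows that each $\phi_k$ is constant, and hence zero. So (31) has a unique solution for every $u$. Backfitting with symmetric smoothers whose eigenvalues lie in $[0,1]$ converges to a solution of its equations (Buja, Hastie, and Tibshirani, 1989, Theorem 9). This proves the first assertion.

For centred $y$, write $y=(I-S_k)y+S_k^*y$ and use $S_k^*(u_k-Q\Phi)=(I-S_k)\phi_k$. This gives

$$|\langle u_k-Q\Phi,y\rangle|\le\{\|u_k-Q\Phi\|+\mathcal E(\phi)^{1/2}\}\langle y,(I-S_k)y\rangle^{1/2}.\tag{34}$$

*Step 2: the weights.* Fix $j$ and $x$. Let $\phi$ solve (31) with $u_k=\delta_{jk}s^*-Qs^*$. By (32),

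$$\hat m_j(x)=\Big\langle s^*,\hat m_j+Q\Big(Y-\sum_k\hat m_k\Big)\Big\rangle=\langle w,Y\rangle,\qquad w=Q(s^*+\Phi).$$

The right side of (33) is now $\langle s^*,\phi_j\rangle-\langle s^*,Q\Phi\rangle$. Lemma 2 therefore yields

$$\mathcal E(\phi)^{1/2}+|s^*+\Phi|_Q\lesssim\|s^*\|+\rho^{-1}\sup_{|\varphi'|_2\le1}|\langle s^*,\varphi(X_j)\rangle|.\tag{35}$$

This holds with any centred vector in place of $s^*$. For $s^*$ itself the right side is at most $C\tau$, and so $\|u_k-Q\Phi\|\lesssim\tau$.

Take $\bar\phi_k$ from Lemma 2. Then $|\bar\phi_k'|_2\lesssim\tau/\rho$, and the same bound holds for $|\bar\phi_k|_2$ because $\phi_k$ is centred. Let $y_k$ be the centred version of $z_k$ minus $\bar\phi_k(X_k)$. Then $\|y_k\|\lesssim\tau$ and

$$\phi_k=\bar\phi_k(X_k)+S_ky_k-(I-S_k)\bar\phi_k(X_k).$$

By (12) the last term has norm at most $C\tau h_*/\rho=o(\tau)$. Hence $\phi$ is admissible.

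*Step 3: approximation of the weights.* Given $\epsilon\in(0,1)$, choose a smooth $\psi$ with $\psi'$ within $\epsilon^2$ of $\chi_{jx}$ in the norm of $\mathcal I$. Let $\phi_k^c$ be the centred version of $\psi_k(X_k)/(\kappa\rho^2)$. Then $\phi^c$ is admissible, and $|\Phi^c-\Psi/(\kappa\rho^2)|_Q=o_P(\tau)$.

By (12) and (34), $\sum_k\langle u_k-Q\Phi,\phi_k^c\rangle=O_P(\tau h_*/\rho^2)=o_P(\tau^2)$. Put $\theta=\bar\phi'-\psi'/(\kappa\rho^2)$, so that $|\theta|_2\lesssim\tau^2$. Then (33) and (28) give

$$\langle\Phi,Q(\Phi-\Phi^c)\rangle\le\sum_k\langle u_k,\phi_k-\phi_k^c\rangle+o_P(\tau^2)=\mathcal I(\chi_{jx},\theta)+o_P(\tau^2).$$

Lemma 3(a) gives

$$\langle\Phi^c,Q(\Phi-\Phi^c)\rangle=\mathcal I(\psi',\theta)+o_P(\tau^2).$$

Subtracting, $|\Phi-\Phi^c|_Q^2\le C\epsilon^2\tau^2+o_P(\tau^2)$. Thus, with probability tending to one,

$$w=Qs^*+\frac{Q\Psi}{\kappa\rho^2}+Qe,\qquad\|Qe\|\le|e|_Q\le C\epsilon\tau.\tag{36}$$

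*Step 4: the limit law.* By (36), Lemma 3(d) and Lemma 4, $w$ is within $C\epsilon\tau$ in norm of $s+w'$. Here $w'$ is $Q\Psi/(\kappa\rho^2)$ with the large entries of Lemma 3(d) set to zero.

Given $X$, the usual univariate calculation (Ruppert and Wand, 1994) gives

$$h\langle s,vs\rangle\to_P\Big(\int K_{(p)}^2\Big)a_j(x)/f_j(x)^2.$$

For $k\ne j$ we have $\langle s_{jx},vs_{kx'}\rangle=O_P(1)$, because $X(t)$ has a bounded density. Inner products between any $vs_{kx'}$ and $w'$ are $O_P(\rho^{-1}\log n)=o_P(\tau^2)$. The weighted inner products among the vectors $w'$ are given by Lemma 3(b).

Now $h^{-1}/\tau^2\to1-\beta$ and $\rho^{-2}/\tau^2\to\beta$. Letting $\epsilon\to0$ proves that the conditional covariance matrix converges to (7).

The entries of $s+w'$ are $O(h^{-1}+\rho^{-1}\log n)=o(n^{1/2}\tau)$. Liapounov's theorem therefore applies, given $\mathscr X$, to linear combinations of the variables $n^{1/2}\tau^{-1}\langle s+w',\varepsilon\rangle$. The neglected parts have conditional variance $O_P(\epsilon^2)$. The Cramér–Wold device gives the stated limit.

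*Step 5: the bias.* By (36), Lemma 3(c), Lemma 4 and the bound on $|g|_Q$, we have $\langle w,g\rangle=o_P(\tau b^\nu)$.

The sample mean of each $m_k$ is $O_P(n^{-1/2})$, and $\langle w,\mathbf 1\rangle=O_P(\tau b^\nu)$. Since $w=\delta_{jk}s^*-(u_k-Q\Phi)$, we may apply (34) and (12) to the centred vector $m_k$. This gives

$$\langle w,m_k\rangle=\delta_{jk}\langle s^*,m_k\rangle+O_P(\tau h_*^\alpha+n^{-1/2}\tau b^\nu).$$

Finally $\langle s^*,m_j\rangle=m_j(x)+O_P(h^\alpha+n^{-1/2})$, and $n^{-1/2}=o(\tau b^\nu)$. This proves (8). The bounds for the terms in $m_k$ are uniform over Hölder balls and over $x\in[0,1]$. ∎

*Proof of Theorem 2.* By (10) and the representer theorem, $Y$ is Gaussian given $\mathscr X$, with covariance matrix $\sigma^2Q^{-1}$. The estimates are therefore jointly Gaussian. Two of them, with weights $Q(s^*+\Phi)$ and $Q(\tilde s^*+\tilde\Phi)$, have covariance

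$$n^{-1}\sigma^2\langle s^*+\Phi,Q(\tilde s^*+\tilde\Phi)\rangle.$$

Substitute (36), and use Lemma 4 and the first limit in Lemma 3(b). This gives (7) without the factor $1-H/\nu$. The conditional mean is as before, with $g_0$ in place of $g$. This proves the first assertion.

Here $\rho^2\asymp n^{-H/\nu}$. If $\nu<(2\alpha+1)H$, then (A.5) and (11) hold for $h=\rho^2\log^2n$ and $h_*=\min(\rho^2,n^{-2/3})$. Under (11) we have $\beta=1$ and $\rho\tau\to1$, and the bias (8) is $o_P(n^{-1/2}\rho^{-1})$, uniformly over $\mathcal M$. This proves the finite-dimensional convergence in (a) at interior points. It also shows that the maximal risk of $\mu(\hat m)$ has the limit stated in (b).

For tightness, apply (35) to $s_{jx}-s_{jx'}$. Since $K$ is Lipschitz, the increments of $n^{1/2}\rho\,\hat m_j$ have conditional standard deviation at most a constant times

$$|x-x'|^{1/2}+\rho h^{-1/2}\min(1,|x-x'|/h),\qquad x,x'\in[0,1].\tag{37}$$

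The entropy integral of this metric up to level $\epsilon$ is at most

$$C\int_0^\epsilon\sqrt{\log(2/z)}\,dz+C\rho h^{-1/2}\sqrt{\log n}.$$

The last term tends to zero by (11). Dudley's inequality then gives asymptotic equicontinuity of the centred process.

Let $w_x$ be the weight vector for $\hat m_j(x)$. Since $|g_0|_Q=O_P(n^{-1/2})$, the increments of $n^{1/2}\rho\langle w_x,g_0\rangle$ are also bounded by an $O_P(1)$ multiple of (37). This function tends to zero in probability at each interior $x$, and hence uniformly. The other bias terms are uniform already. This proves (a).

For the lower bound, let $\chi$ be the linear combination of the $\chi_{jx}$ that corresponds to $\mu$. Then $\operatorname{Var}\{\mu(B)\mid X\}=\sigma^2\mathcal I(\chi,\chi)$, and we may assume $\chi\ne0$. Take a smooth $\psi$ and consider the family

$$m_j=\frac z{n^{1/2}\rho}\Big(\psi_j-\int\psi_j\,dF_j\Big),\qquad|z|\le z_n=cn^{1/2}\rho.$$

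It lies in $\mathcal M$ if $c$ is small, and $z_n\to\infty$. On this family $n^{1/2}\rho\,\mu(m)=z\,\mathcal I(\chi,\psi')$.

The family is a Gaussian shift. By Lemma 3(b) and $|\mathbf 1|_Q=o(\rho)$, its Fisher information $I_n$ tends in probability to $\kappa\,\mathcal I(\psi',\psi')/\sigma^2$. The van Trees inequality with the squared cosine prior (Gill and Levit, 1995) bounds the maximal mean squared error of any estimator of $z$ below by $(I_n+\pi^2/z_n^2)^{-1}$. So $n\rho^2$ times the minimax risk is at least

$$\frac{\sigma^2\,\mathcal I(\chi,\psi')^2}{\kappa\,\mathcal I(\psi',\psi')}+o_P(1).$$

Letting $\psi'$ approach $\chi$ completes the proof. ∎

## REFERENCES

1. R. Bauerschmidt, A simple method for finite range decomposition of quadratic forms and Gaussian fields, *Probab. Theory Related Fields* **157** (2013), 817–845.
2. S. M. Berman, Local nondeterminism and local times of Gaussian processes, *Indiana Univ. Math. J.* **23** (1973), 69–94.
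3. D. Bolin and J. Wallin, Spatial confounding under infill asymptotics, arXiv:2403.18961, 2024.
4. A. Buja, T. J. Hastie, and R. J. Tibshirani, Linear smoothers and additive models, *Ann. Statist.* **17** (1989), 453–555.
5. A. Datta and M. L. Stein, Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding, arXiv:2506.09267, 2025.
6. F. Dominici, A. McDermott, and T. J. Hastie, Improved semiparametric time series models of air pollution and mortality, *J. Amer. Statist. Assoc.* **99** (2004), 938–948.
7. T. Dupont and R. Scott, Polynomial approximation of functions in Sobolev spaces, *Math. Comp.* **34** (1980), 441–463.
8. D. Geman and J. Horowitz, Occupation densities, *Ann. Probab.* **8** (1980), 1–67.
9. R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995), 59–79.
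10. J. Horowitz, J. Klemelä, and E. Mammen, Optimal estimation in additive regression models, *Bernoulli* **12** (2006), 271–298.
11. L.-S. Huang and J. Chen, Analysis of variance, coefficient of determination and F-test for local polynomial regression, *Ann. Statist.* **36** (2008), 2085–2109.
12. L.-S. Huang and C.-H. Yu, Classical backfitting for smooth-backfitting additive models, *J. Comput. Graph. Statist.* **28** (2019), 386–400.
13. X. Huang, The spatial confounding endgame: resolution, roughness, and the limits of effect estimation, arXiv:2611.38577, 2026.
14. E. E. Kammann and M. P. Wand, Geoadditive models, *Appl. Statist.* **52** (2003), 1–18.
15. Z. Lu, A. Lundervold, D. Tjøstheim, and Q. Yao, Exploring spatial nonlinearity using additive approximation, *Bernoulli* **13** (2007), 447–472.
16. E. Mammen, O. Linton, and J. Nielsen, The existence and asymptotic properties of a backfitting projection algorithm under weak conditions, *Ann. Statist.* **27** (1999), 1443–1490.
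17. J.-D. Opsomer and D. Ruppert, Fitting a bivariate additive model by local polynomial regression, *Ann. Statist.* **25** (1997), 186–211.
18. C. J. Paciorek, The importance of scale for spatial-confounding bias and precision of spatial regression estimators, *Statist. Sci.* **25** (2010), 107–125.
19. L. D. Pitt, Local times for Gaussian vector fields, *Indiana Univ. Math. J.* **27** (1978), 309–330.
20. T. O. Ramsay, R. T. Burnett, and D. Krewski, The effect of concurvity in generalized additive models linking mortality to ambient particulate matter, *Epidemiology* **14** (2003), 18–23.
21. D. Ruppert and M. P. Wand, Multivariate locally weighted least squares regression, *Ann. Statist.* **22** (1994), 1346–1370.
22. L. Tartar, "The General Theory of Homogenization," Springer, Berlin, 2009.
23. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389–434.
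24. M. Vogt, Nonparametric regression for locally stationary time series, *Ann. Statist.* **40** (2012), 2601–2633.
25. M. P. Wand, A central limit theorem for local polynomial backfitting estimators, *J. Multivariate Anal.* **70** (1999), 57–65.
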